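# Rate-optimal bias correction for high-dimensional sparse Cox regression with covariate-dependent measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cox model when high-dimensional covariates are seen only through at most $r$ replicate measurements per subject. Given the true covariates, the replicates are independent and unbiased, with bounded third error moments. Their distribution is otherwise unknown and may depend on the covariates. We assume conditionally independent censoring with a positive chance of complete follow-up, nondegenerate sub-Gaussian covariates, a linear predictor bounded by $B$, and sparsity $s\log(pn)\le\sqrt n$. Over a sufficiently wide class of such models, the minimax error for one coefficient has exact order
$$n^{-1/2}+\frac{\{(r-1)!\}^2}{(2r-2)!\,(2r-1)!}\Big(\frac B2\Big)^{2r-1}.$$
The second term is a rational approximation error for the exponential function. No fixed number of replicates identifies the coefficient throughout the class, and the threshold for root-$n$ estimation is $r\sim\log n/(4\log\log n)$. A known constant error covariance, with sixth moments, halves the threshold. Only the largest number of replicates has to grow, and the average can stay arbitrarily close to one. Above the threshold, and for $s\log(pn)=o(\sqrt n)$, we give polynomial-time confidence intervals that need no sparsity of the inverse information. The same procedure covers independent normal errors of known covariance with one measurement, and independent sub-Gaussian errors of unknown distribution with two.

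**Keywords** Bias correction · Confidence interval · Minimax rate · Padé approximation · Replicate measurements · Survival analysis

## 1 Introduction

Survival studies now record thousands of biomarkers per subject, and few of them are measured exactly. The errors are seldom independent of the true values. The variability of an assay changes with concentration, and both the variance and the skewness of a sequencing read depend on the proportion being measured. Often the most that can be defended is that repeated measurements are independent and centred at the truth. We ask what this assumption allows one to learn about the Cox (1972) model.

With exactly observed covariates, confidence intervals in sparse regression are obtained by removing the regularization bias of an initial estimator (Javanmard and Montanari 2014; van de Geer et al. 2014; Zhang and Zhang 2014). Versions for the Cox model are due to Fang et al. (2017), Yu et al. (2021), Xia et al. (2023) and Fan et al. (2026). They restrict the sparsity or the $\ell_1$-norm of rows of the inverse information. For linear regression with mismeasured covariates, see Loh and Wainwright (2012), Belloni et al. (2017) and Cui et al. (2024).

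For the Cox model in fixed dimension, Nakamura (1992) corrected the score approximately under normal errors. Huang and Wang (2000) used replicates to handle independent errors of unknown distribution. Heterogeneous errors were studied by Li and Ryan (2004), and dependent errors by Huang and Wang (2018), under additional structure on the error. The general identification theorem of Hu and Schennach (2008) needs injective measurement operators, which unbiasedness does not provide. In high dimensions, Nghiem and Potgieter (2019) examined a simulation–extrapolation method numerically.

The closest work is Wang et al. (2022). They construct confidence intervals for the high-dimensional additive hazards model, assuming a known error covariance and a sparse projection direction. They leave open both the Cox model and the case of an unknown covariance. For the Cox model they point to the need to control an approximately corrected score.

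We determine how accurate such a correction can be, and we make three contributions. First, we correct the score by approximating the exponential by a ratio of polynomials, each of which has an unbiased estimator. This gives estimators and confidence intervals in high dimensions. Second, we construct two Cox models with identical observable distributions whose coefficients differ by the order of the approximation error. The correction is therefore rate-optimal among all procedures, and the critical number of replicates is located within two consecutive integers. Third, we show that among analytic relative risk functions, only rational ones of low degree escape this loss of identification.

One consequence concerns study design. Measuring every subject twice, or any fixed number of times, can leave the Cox coefficient unidentified. Measuring most subjects once and a small random fraction many times gives root-$n$ intervals.

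Several tools are borrowed. Reweighting a score to make it correctable goes back to Buzas (1997) and Huang and Wang (2001). The approximant is that of Newman (1979) and Braess (1984). Pairing approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011), and related approximate moment conditions appear in panel data (Dhaene and Weidner 2023). We also use randomized truncation of series (Rhee and Glynn 2015), the median of means (Nemirovsky and Yudin 1983), and the golfing scheme of Gross (2011).

Section 2 constructs the corrected estimating function and the initial estimator. Section 3 gives tests and confidence intervals. Section 4 contains the lower bounds, and Sect. 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Proportional Hazards Regression

Let $T$ be the failure time and $C\le1$ the censoring time, independent given $\mathbf Z\in\mathbb R^p$. Put $X=\min(T,C)$ and $\Delta=I(T\le C)$. The hazard is
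$$\lambda(t\mid\mathbf Z)=\lambda_0(t)\exp(\boldsymbol\beta_0^\top\mathbf Z),\qquad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du .$$
The potential measurements are $\mathbf W_l=\mathbf Z+\mathbf U_l$, $l=1,\dots,r$. Given $\mathbf Z$, they are independent of each other and of $(T,C)$, and $E(\mathbf U_l\mid\mathbf Z)=\mathbf 0$. We treat two cases together.

- $q=1$: nothing more is known about the errors.
- $q=2$: in addition, $E(\mathbf U_l\mathbf U_l^\top\mid\mathbf Z)=\mathbf V$ for a known matrix $\mathbf V$.

Set $d=qr$. A subject is measured $M\in\{1,\dots,r\}$ times, where $M$ is independent of all other variables and the probabilities $\varpi_l=\Pr(M\ge l)$ are known by design. Full replication is the case $M=r$. We observe $n$ independent copies of $(X,\Delta,M,\mathbf W_1,\dots,\mathbf W_M)$.

Fix $B>0$ and $L\ge2$. The following conditions are required for all unit vectors $\mathbf v$ and all $l\le r$.

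**C1** $L^{-1}\le\Lambda_0(1)\le L$, and $\Pr(C=1\mid\mathbf Z)\ge L^{-1}$ almost surely.

**C2** $E\exp\{(\mathbf v^\top\mathbf Z)^2/L^2\}\le2$ and $\operatorname{var}(\mathbf v^\top\mathbf Z)\ge L^{-1}$.

**C3** $E(|\mathbf v^\top\mathbf U_l|^{3q}\mid\mathbf Z)\le L^{3q}$ almost surely, and $\varpi_l\ge L^{-l}$.

**C4** $\boldsymbol\beta_0$ has at most $s$ nonzero entries, where $s\ge1$. Also $|\boldsymbol\beta_0|_2\le L$, and $|\boldsymbol\beta_0^\top\mathbf Z|\le B$ almost surely.

Condition C3 allows errors that are skewed, heavy-tailed and correlated across coordinates. The quantities $p,s,r$ may vary with $n$. Throughout, $c$, $K$ and $d_0$ denote positive constants that depend only on $(B,L)$, and $c,K$ may change between occurrences. The meaning of "large $n$" also depends only on $(B,L)$.

### 2.1 The corrected estimating function

Every polynomial in $\mathbf Z$ of degree at most $d$ has an unbiased estimator. Given vectors $\mathbf v_1,\dots,\mathbf v_j$ with $j\le d$, divide them into $l=\lceil j/q\rceil$ consecutive groups of size at most $q$. Replace the $i$th group by $\mathbf v^\top\mathbf W_i$ if it is a single vector $\mathbf v$. Replace it by $(\mathbf v^\top\mathbf W_i)(\mathbf w^\top\mathbf W_i)-\mathbf v^\top\mathbf V\mathbf w$ if it is a pair $(\mathbf v,\mathbf w)$. Let $\langle\mathbf v_1,\dots,\mathbf v_j\rangle$ be the product of these $l$ factors, multiplied by $I(M\ge l)/\varpi_l$. An empty bracket equals one. The bracket is observable and multilinear, and
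$$E\{\langle\mathbf v_1,\dots,\mathbf v_j\rangle\mid\mathbf Z,X,\Delta\}=\prod_{i=1}^j\mathbf v_i^\top\mathbf Z. \tag{2.1}$$

One could now replace $e^x$ by a polynomial. It is much more accurate to use a ratio $P(x)/P(-x)$ and to clear the denominator by weighting the observed failures. Put $m=d-1$ and
$$\pi_j=\frac{(2m-j)!\,m!}{(2m)!\,j!\,(m-j)!},\qquad P(x)=\sum_{i,j=0}^m\pi_i\pi_j\Big(\frac B2\Big)^{i+j}\mathsf T_{|i-j|}\Big(\frac xB\Big), \tag{2.2}$$
where $\mathsf T_j(\cos\theta)=\cos j\theta$ is the Chebyshev polynomial. Lemma 1 shows that $|e^xP(-x)-P(x)|\le K\rho_d$ on $[-B,B]$, where
$$\rho_d=\frac{\{(d-1)!\}^2}{(2d-2)!\,(2d-1)!}\Big(\frac B2\Big)^{2d-1}. \tag{2.3}$$
For $B=2$, the values $\rho_2,\rho_3,\rho_4$ are $1/12$, $1/720$ and $1/100800$.

To eliminate $\lambda_0$, we arrange the subjects in disjoint pairs. For a pair labelled $1,2$, let
$$\delta_{12}=\Delta_1I(X_1\le X_2),\qquad \delta_{21}=\Delta_2I(X_2\le X_1),\qquad \mathbf D=\mathbf Z_1-\mathbf Z_2 .$$
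Write $P(x)=\sum_{j=0}^m\xi_jx^j$. For subject $i$, define a scalar $\widehat P_i$ and a vector $\mathbf F_i$ by
$$\widehat P_i(\mathbf b)=\sum_{j=0}^m\xi_j\langle\mathbf b,\dots,\mathbf b\rangle_i,\qquad \mathbf u^\top\mathbf F_i(\mathbf b)=\sum_{j=0}^m\xi_j\langle\mathbf u,\mathbf b,\dots,\mathbf b\rangle_i,$$
with $j$ copies of $\mathbf b$ in the $j$th term. The corrected estimating function of the pair is
$$\mathbf g(\mathbf b)=\delta_{21}\boldsymbol\Gamma(\mathbf b)-\delta_{12}\boldsymbol\Gamma(-\mathbf b), \tag{2.4}$$
where $\boldsymbol\Gamma(\mathbf b)=\mathbf F_1(\mathbf b)\widehat P_2(-\mathbf b)-\widehat P_1(\mathbf b)\mathbf F_2(-\mathbf b)$. By (2.1), its mean given the true covariates and the outcomes is
$$\mathbf g^*(\mathbf b)=\mathbf D\{\delta_{21}P(\mathbf b^\top\mathbf Z_1)P(-\mathbf b^\top\mathbf Z_2)-\delta_{12}P(-\mathbf b^\top\mathbf Z_1)P(\mathbf b^\top\mathbf Z_2)\}. \tag{2.5}$$
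We write $\dot{\mathbf g}=\partial\mathbf g/\partial\mathbf b^\top$, $\mathbf G(\mathbf b)=E\mathbf g(\mathbf b)$ and $\mathbf J(\mathbf b)=E\dot{\mathbf g}(\mathbf b)$.

### 2.2 The regularized estimator

Form three samples of $n'=\lfloor n/6\rfloor$ pairs each, and let
$$\lambda_n=\{\log(pn)/n\}^{1/2},\qquad H=\lceil\log^2n\rceil .$$
From each of the first two samples take disjoint batches $h=1,\dots,H$, of sizes $\lfloor n'/(2h^2)\rfloor$. Split each batch into $\lceil24\log(pn)\rceil$ equal blocks, discarding any remainder. Let $\operatorname{med}_h$ denote the coordinatewise median of the block averages in batch $h$.

Let $\mathcal S_t$ be coordinatewise soft thresholding at level $t$, and let $\Pi$ be the projection on $\{|\mathbf b|_2\le L\}$. Using the first sample, start from $\mathbf b_H=\mathbf 0$ and compute
$$\mathbf b_{h-1}=\Pi\,\mathcal S_{t_h}\{\mathbf b_h-\eta\operatorname{med}_h\mathbf g(\mathbf b_h)\},\quad h=H,\dots,1,\qquad \widehat{\boldsymbol\beta}=\mathcal S_{\lambda_n}(\mathbf b_0). \tag{2.6}$$
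Here $t_h=K_0h\lambda_n$. The constants $\eta$ and $K_0$ depend only on $(B,L)$ and are specified in the Appendix. The procedure does not use $s$, and its cost is polynomial in $(n,p,r)$.

**Theorem 1** *Assume C1–C4, $d\ge d_0$ and $\log p\le\sqrt n$. For large $n$, with probability at least $1-1/n$,*
$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2\le K(\sqrt s\lambda_n+\rho_d),\qquad \lambda_n|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_1\le K(s\lambda_n^2+\rho_d^2).$$

The approximation error is not multiplied by any function of $p$ or $s$, because the approximation acts only on the scalar $\boldsymbol\beta_0^\top\mathbf Z$.

## 3 Hypothesis Test and Confidence Interval

### 3.1 Inference for one coefficient

To remove the regularization bias from $\widehat\beta_k$, we need a vector $\mathbf a$ for which $\mathbf J(\widehat{\boldsymbol\beta})^\top\mathbf a$ is close to the coordinate vector $\mathbf e_k$. The exact solution may be dense. We sum a Neumann series for it, thresholding each term and using a fresh batch at each step. With the second sample, start from $\mathbf u_1=\mathbf e_k$ and compute
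$$\mathbf u_{h+1}=\mathcal S_{t_h|\mathbf u_h|_2}\big[\mathbf u_h-\eta\operatorname{med}_h\{\dot{\mathbf g}(\widehat{\boldsymbol\beta})^\top\mathbf u_h\}\big],\quad h=1,\dots,H,\qquad \widehat{\mathbf a}=\eta\sum_{h=1}^H\mathbf u_h. \tag{3.1}$$

**Theorem 2** *Assume C1–C4, $d\ge d_0$ and $s\log(pn)\le\sqrt n$. For large $n$, with probability at least $1-2/n$, the bounds of Theorem 1 hold and*
$$|\widehat{\mathbf a}|_2\le K,\qquad |\mathbf J(\widehat{\boldsymbol\beta})^\top\widehat{\mathbf a}-\mathbf e_k|_\infty\le K\lambda_n .$$

Let $\bar g$ and $\widehat\sigma^2$ be the sample mean and variance of $\widehat{\mathbf a}^\top\mathbf g(\widehat{\boldsymbol\beta})$ over the third sample. Define $\widetilde\beta_k=\widehat\beta_k-\bar g$.

**Theorem 3** *Assume C1–C4, $s\log(pn)=o(\sqrt n)$ and $\rho_d=o(n^{-1/2})$. Then, uniformly over these models, $\widehat\sigma=O_P(1)$ and*
$$\sqrt{n'}(\widetilde\beta_k-\beta_{0k})/\widehat\sigma\xrightarrow{\mathcal D}N(0,1).$$

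With $z_{1-\alpha/2}$ the standard normal quantile, the interval
$$\widetilde\beta_k\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt{n'} \tag{3.2}$$
has asymptotic coverage $1-\alpha$. A hypothesized value of $\beta_{0k}$ is rejected when it lies outside (3.2).

### 3.2 Settings with an exact correction

The algorithms apply to other estimating functions as well. In the next theorem every subject has exactly $r$ measurements. Let $\mathbf D_l$ be the $l$th measurement of subject 1 minus that of subject 2.

**Theorem 4** *Theorems 1–3 hold with $\rho_d$ replaced by zero, and with no restriction on $d$, when the model assumptions and the estimating function are replaced by any one of the following.*

*(a) The Cox model satisfies C1, C2 and C4, and $r=1$. The error is $N(\mathbf 0,\mathbf V)$ and independent of $(\mathbf Z,T,C)$, with $\mathbf V$ known and $\|\mathbf V\|_{\rm op}\le L$. In (2.4), take $\boldsymbol\Gamma(\mathbf b)=(\mathbf D_1-\mathbf V\mathbf b)\exp(\mathbf b^\top\mathbf D_1/2)$.*

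*(b) The Cox model satisfies C1, C2 and C4, and $r=2$. The errors are independent of each other and of $(\mathbf Z,T,C)$. Their unknown distributions satisfy the exponential bound in C2. In (2.4), take $\boldsymbol\Gamma(\mathbf b)=\mathbf D_2\exp(\mathbf b^\top\mathbf D_1/2)$.*

*(c) The hazard is $\lambda_0(t)+\boldsymbol\beta_0^\top\mathbf Z\in[L^{-1},L]$, and $r=2$, $q=1$. Conditions C2–C4 and the censoring bound in C1 hold. Take $\mathbf g(\mathbf b)=\mathbf D_2\{\min(X_1,X_2)\mathbf b^\top\mathbf D_1-\delta_{12}+\delta_{21}\}$.*

Parts (a) and (b) give high-dimensional Cox inference under classical errors. Part (c) shows that two replicates suffice for additive hazards even when the errors depend on the covariates. We show next that this fails for the Cox model.

## 4 Lower Bounds and the Number of Replicates

Fix a replication design satisfying C3. Let $\mathcal P$ be the class of Cox models of Sect. 2 that satisfy C1–C4, with $\mathbf V=\mathbf I_p$ when $q=2$. In this section $L\ge L_0(B)$, a sufficiently large constant.

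**Theorem 5** *For every $r\ge1$, $q\in\{1,2\}$ and $k\le p$, there are two members of $\mathcal P$ that give the same distribution to the observed data, although their $k$th coefficients differ by at least $c\rho_d$. The conditional distribution of the measurements given $\mathbf Z$ is the same in both.*

**Theorem 6** *Suppose that $s\log(pn)\le\sqrt n$ and $n$ is large. For every $r\ge1$,*
$$\inf_{\check\beta_k}\sup_{\mathcal P}E|\check\beta_k-\beta_{0k}|\asymp n^{-1/2}+\rho_d .$$
*If also $p\ge n$, then*
$$\inf_{\check{\boldsymbol\beta}}\sup_{\mathcal P}E|\check{\boldsymbol\beta}-\boldsymbol\beta_0|_2\asymp\Big(\frac{s\log p}{n}\Big)^{1/2}+\rho_d .$$
*The infima are over all estimators, and the implied constants depend only on $(B,L)$.*

Since the constants do not depend on $d$, the transition in $r$ is abrupt.

**Corollary 1** *Let $r_n=\min\{r:\rho_{qr}\le n^{-1/2}\}$. Then*
$$r_n\sim\frac{\log n}{4q\log\log n}.$$
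*Suppose that $s\log(pn)=o(\sqrt n)$. If $r\ge r_n+1$, then (3.2) has uniform asymptotic coverage $1-\alpha$ over $\mathcal P$ and length $O_P(n^{-1/2})$. If $r\le r_n-2$, then $\sqrt n$ times the minimax error for $\beta_{0k}$ tends to infinity.*

For a fixed $\epsilon\in(0,1)$ and $L\ge1/\epsilon$, the design $\varpi_l=\epsilon^{l-1}$, $l\le r_n+1$, satisfies C3. It gives root-$n$ intervals with at most $1/(1-\epsilon)$ measurements per subject on average.

The last result shows which feature of the exponential causes the loss of identification. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Theorem 7** *Let $p=1$ and $|Z|\le1$. Consider the hazard $\lambda_0(t)\psi(\beta Z)$, where $\psi$ is positive and real analytic on an open interval containing $[-B,B]$.*

*(a) Suppose that $\psi=P_0/Q_0$ with polynomials of degree less than $d$. Replace $P(x)$ by $P_0(x)$ and $P(-x)$ by $Q_0(x)$ in (2.5). The resulting function has an observable unbiased estimator, and its mean at the true coefficient is exactly zero.*

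*(b) Otherwise, for every $b$ close enough to $B$, there are two such models with coefficients $B$ and $b$ and the same observable distribution. Both have nondegenerate covariates, conditionally independent censoring, and measurements as in Sect. 2.*

## 5 Discussion

Each conditionally unbiased replicate supplies one polynomial degree in the true covariates, or two when the error covariance is known. A survival estimating function can use these degrees twice, once for the subject who fails and once for a subject at risk. This is why rational approximation determines the rate. A polynomial approximation of $e^x$ has error $\exp\{-(1+o(1))d\log d\}$ and would call for about twice as many replicates.

The results have several limits. The lower bound uses censoring that depends on $\mathbf Z$, as the usual assumption permits, and errors comparable in size to the range of the covariate. It does not give the rate under covariate-independent censoring or under vanishingly small errors. The tuning constants depend on $(B,L)$, and we have not computed $d_0$. Pairing and sample splitting lose a constant factor in variance, so we claim optimal rates and not efficiency. Finite-sample performance has not been examined here.

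## Appendix: Proof of Theorems

Let $R(x)=e^xP(-x)-P(x)$. Let $\mu$ be the arcsine distribution on $[-1,1]$, under which the $\mathsf T_j$ are orthogonal.

**Lemma 1**

*(a) For complex $x$, $|P(x)|\le e^{(|x|+B)/2}$. As $d\to\infty$, $P(x)\to e^{x/2}$ locally uniformly.*

*(b) $\sup_{|x|\le B}|R(x)|\le K\rho_d$, where $x$ is real.*

*(c) Let $\ell_d$ be the $L^2(\mu)$ projection of $(-1)^m\rho_d^{-1}R(Bz)\mathsf T_{2d}(z)$ on the polynomials of degree at most $d$. Then $\ell_d(z)\to ze^{Bz/2}$ in $C^1[-1,1]$.*

*Proof* Let $A(u)=\sum_{j=0}^m\pi_ju^j$. This is the numerator of the diagonal Padé approximant of $e^u$. The classical remainder formula (Baker and Graves-Morris 1996) is
$$e^uA(-u)-A(u)=\frac{(-1)^mu^{2m+1}}{(2m)!}\int_0^1t^m(1-t)^me^{tu}\,dt. \tag{A.1}$$
We have $j!\,\pi_j=\prod_{i=0}^{j-1}(m-i)/(2m-i)\le2^{-j}$, with convergence to $2^{-j}$ as $m\to\infty$. Hence $|A(u)|\le e^{|u|/2}$, and $A(u)\to e^{u/2}$ locally uniformly.

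Let $u,v$ solve $u+v=x$ and $uv=B^2/4$. Then $u^j+v^j=2(B/2)^j\mathsf T_j(x/B)$, so (2.2) gives
$$P(x)=A(u)A(v),\qquad P(-x)=A(-u)A(-v).$$
One of $u,v$ has modulus at most $B/2$, so $|u|+|v|\le|x|+B$. This proves (a).

For $x=B\cos\theta$, take $u=(B/2)e^{\mathrm i\theta}$ and $v=(B/2)e^{-\mathrm i\theta}$. Then
$$R(x)=|e^uA(-u)|^2-|A(u)|^2=\operatorname{Re}\big[\{e^uA(-u)-A(u)\}\{e^vA(-v)+A(v)\}\big].$$
Let $\Upsilon$ have the beta distribution with parameters $(d,d)$. By (A.1),
$$R(B\cos\theta)=(-1)^m\rho_d\operatorname{Re}\{e^{\mathrm i(2d-1)\theta}\Phi_d(\theta)\},\qquad \Phi_d(\theta)=E(e^{\Upsilon u})\{e^vA(-v)+A(v)\}. \tag{A.2}$$
The function $\Phi_d$ is entire and $2\pi$-periodic. On $|\operatorname{Im}\theta|\le1$ it is bounded uniformly in $d$, which proves (b).

Since $\Upsilon\to1/2$ in probability, $\Phi_d(\theta)\to2e^{(B/2)\cos\theta}$ uniformly on this strip. Its Fourier coefficients $\phi_{d,j}$ are real, satisfy $|\phi_{d,j}|\le Ke^{-|j|}$, and converge to those of the limit. Multiplying (A.2) by $\cos2d\theta$ gives
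$$(-1)^m\rho_d^{-1}R(Bz)\mathsf T_{2d}(z)=\tfrac12\sum_{j\in\mathbb Z}\phi_{d,j}\mathsf T_{|j-1|}(z)+\tfrac12\sum_{j\in\mathbb Z}\phi_{d,j}\mathsf T_{|j+4d-1|}(z).$$
The projection keeps the terms with Chebyshev index at most $d$. On $[-1,1]$ we have $|\mathsf T_j|\le1$ and $|\mathsf T_j'|\le j^2$. The retained terms of the second sum have $|j|\ge3d-1$, so their total $C^1$-norm is $O(d^2e^{-3d})$. By dominated convergence, the retained part of the first sum tends in $C^1$ to $\operatorname{Re}\{e^{-\mathrm i\theta}e^{(B/2)\cos\theta}\}=ze^{Bz/2}$. This proves (c). □

**Lemma 2** *Assume C1–C4 and $d\ge d_0$. There are constants $0<\kappa\le K_1$, depending only on $(B,L)$, such that the following hold for $|\mathbf b|_2\le L$ and unit vectors $\mathbf u,\mathbf v,\mathbf w$.*

*(E1) The variable $\mathbf u^\top\mathbf g(\mathbf b)$ and its directional derivatives $\partial_{\mathbf v}\mathbf u^\top\mathbf g(\mathbf b)$ and $\partial_{\mathbf v}\partial_{\mathbf w}\mathbf u^\top\mathbf g(\mathbf b)$ have $L^3$-norm at most $K_1$.*

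*(E2) $|\mathbf G(\boldsymbol\beta_0)|_2\le K_1\rho_d$.*

*(E3) $(\mathbf b-\boldsymbol\beta_0)^\top\{\mathbf G(\mathbf b)-\mathbf G(\boldsymbol\beta_0)\}\ge\kappa|\mathbf b-\boldsymbol\beta_0|_2^2$ and $\mathbf v^\top\mathbf J(\boldsymbol\beta_0)\mathbf v\ge\kappa$.*

*(E4) $E[\{\mathbf u^\top\mathbf g(\boldsymbol\beta_0)\}^2]\ge\kappa$.*

*Proof* Lemma 1(a) and Cauchy's estimate on the circle of radius $2j$ give $|\xi_j|\le e^{B/2}2^j/j!$. For one subject put
$$\Xi=|\mathbf u^\top\mathbf Z|+|\mathbf v^\top\mathbf Z|+|\mathbf w^\top\mathbf Z|+|\mathbf b^\top\mathbf Z|+L^2 .$$
Consider a bracket with $j$ arguments taken from $\{\mathbf u,\mathbf v,\mathbf w,\mathbf b\}$. Given $\mathbf Z$, its factors are independent. By C3, a single factor has conditional $L^3$-norm at most $\Xi$, a paired factor has norm at most $2\Xi^2$, and the design weight is at most $L^j$. The bracket therefore has conditional norm at most $(2L\Xi)^j$.

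A derivative of order at most two of a bracket with $j$ copies of $\mathbf b$ is a sum of at most $4^j$ brackets. Thus $\widehat P$, $\mathbf u^\top\mathbf F$ and these derivatives of them, evaluated at $\pm\mathbf b$, have conditional norm at most
$$e^{B/2}\sum_{j\ge0}8^j(2L\Xi)^{j+1}/j!\le Ke^{K\Xi}.$$
By C2 this bound has a bounded third moment. The two subjects are independent, so the product rule gives (E1).

Write $x_i=\boldsymbol\beta_0^\top\mathbf Z_i$, $y_i=\mathbf b^\top\mathbf Z_i$ and
$$\omega=\int_0^1\Pr(X_1\ge t\mid\mathbf Z_1)\Pr(X_2\ge t\mid\mathbf Z_2)\,d\Lambda_0(t).$$
Conditions C1 and C4 give $c\le\omega\le L$. Given the covariates, $\delta_{12}$ has mean $\omega e^{x_1}$ and $\delta_{21}$ has mean $\omega e^{x_2}$. Hence
$$\mathbf G(\mathbf b)=E\big[\omega\mathbf D\{e^{x_2}P(y_1)P(-y_2)-e^{x_1}P(-y_1)P(y_2)\}\big]. \tag{A.3}$$
At $\mathbf b=\boldsymbol\beta_0$, the expression in braces equals $P(x_1)R(x_2)-R(x_1)P(x_2)$. Lemma 1 gives $|\mathbf u^\top\mathbf G(\boldsymbol\beta_0)|\le K\rho_dE|\mathbf u^\top\mathbf D|$, which proves (E2).

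Let $\mathbf G_\infty$ be (A.3) with $P(x)$ replaced by $e^{x/2}$. Then
$$\mathbf G_\infty(\mathbf b)=2E\big[\omega e^{(x_1+x_2)/2}\mathbf D\sinh\{(\mathbf b-\boldsymbol\beta_0)^\top\mathbf D/2\}\big]. \tag{A.4}$$
As $\cosh\ge1$, its Jacobian satisfies $\mathbf v^\top\mathbf J_\infty(\mathbf b)\mathbf v\ge cE(\mathbf v^\top\mathbf D)^2\ge2c/L$.

By Lemma 1(a) and Cauchy's estimate, $P$ and $P'$ are bounded by $Ke^{|x|/2}$ and converge locally uniformly to $e^{x/2}$ and its derivative. Differentiate (A.3), and split the expectation according to whether $|y_1|+|y_2|\le t$. For fixed $t$, the contribution of this event to $\mathbf v^\top(\mathbf J-\mathbf J_\infty)\mathbf v$ tends to zero as $d\to\infty$. By C2 and the Cauchy–Schwarz inequality, the complement contributes at most $Ke^{-ct^2}$ in absolute value. Both statements are uniform over $\mathbf v$, $\mathbf b$ and the model. Hence $\mathbf v^\top\mathbf J(\mathbf b)\mathbf v\ge\kappa$ on the whole ball when $d\ge d_0$. Integration along a segment gives (E3).

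Finally, $P\ge c$ on $[-B,B]$ for $d\ge d_0$, and $\delta_{12}\delta_{21}=0$ almost surely. By Jensen's inequality,
$$E[\{\mathbf u^\top\mathbf g(\boldsymbol\beta_0)\}^2]\ge E[\{\mathbf u^\top\mathbf g^*(\boldsymbol\beta_0)\}^2]\ge cE\{\delta_{12}(\mathbf u^\top\mathbf D)^2\}\ge c .$$
This proves (E4). □

The proofs of Theorems 1–3 use the estimating function only through (E1)–(E4). Property (E1) implies that, on the ball,
$$\|\mathbf J(\mathbf b)\|_{\rm op}\le K_1,\qquad\|\mathbf J(\mathbf b)-\mathbf J(\mathbf b')\|_{\rm op}\le K_1|\mathbf b-\mathbf b'|_2. \tag{A.5}$$
We set $\eta=\kappa/(2K_1^2)$, $K_0=40\eta K_1$ and $\vartheta=\{1-\kappa^2/(4K_1^2)\}^{1/2}<1$.

**Lemma 3**

*(a) If $|\mathbf x-\mathbf y|_\infty\le t$, then $|\mathcal S_t(\mathbf x)_j|\le|y_j|$ for every $j$, and $|\mathcal S_t(\mathbf x)-\mathbf y|_\infty\le2t$. Consequently $|\mathcal S_t(\mathbf x)-\boldsymbol\beta_0|_2\le|\mathbf y-\boldsymbol\beta_0|_2+2t\sqrt s$.*

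*(b) Let $\log p\le\sqrt n$ and let $n$ be large. Suppose that each coordinate of a $p$-vector $\mathbf f$, computed from one pair, has variance at most $\sigma^2$. For each $h\le H$, with probability at least $1-n^{-3}$, we have $|\operatorname{med}_h\mathbf f-E\mathbf f|_\infty\le40\sigma h\lambda_n$.*

*Proof* The first two claims in (a) follow from the definition of $\mathcal S_t$. For the third, apply the first claim outside the support of $\boldsymbol\beta_0$ and the second on it.

In (b), each block has at least $1/(400h^2\lambda_n^2)$ pairs. By Chebyshev's inequality, a coordinate of a block average deviates by more than $40\sigma h\lambda_n$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $\exp\{-24\log(pn)/8\}=(pn)^{-3}$. Sum over the coordinates. □

**Proof of Theorem 1** The iterate $\mathbf b_h$ is independent of batch $h$. By (E1) and Lemma 3(b), with probability at least $1-1/n$,
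$$\eta|\operatorname{med}_h\mathbf g(\mathbf b_h)-\mathbf G(\mathbf b_h)|_\infty\le t_h\quad\text{for all }h .$$
For $|\mathbf b|_2\le L$, (E3) and (A.5) give
$$|\mathbf b-\boldsymbol\beta_0-\eta\{\mathbf G(\mathbf b)-\mathbf G(\boldsymbol\beta_0)\}|_2^2\le(1-2\eta\kappa+\eta^2K_1^2)|\mathbf b-\boldsymbol\beta_0|_2^2\le\vartheta^2|\mathbf b-\boldsymbol\beta_0|_2^2 .$$
The projection $\Pi$ does not increase the distance to $\boldsymbol\beta_0$. So Lemma 3(a) and (E2) yield
$$|\mathbf b_{h-1}-\boldsymbol\beta_0|_2\le\vartheta|\mathbf b_h-\boldsymbol\beta_0|_2+\eta K_1\rho_d+2K_0h\lambda_n\sqrt s .$$
Since $\sum_hh\vartheta^{h-1}<\infty$ and $\vartheta^H\le1/n$ for large $n$, iteration gives $|\mathbf b_0-\boldsymbol\beta_0|_2\le K(\sqrt s\lambda_n+\rho_d)$. Lemma 3(a) with $\mathbf x=\mathbf y=\mathbf b_0$ gives the same bound for $\widehat{\boldsymbol\beta}$.

Outside the support of $\boldsymbol\beta_0$, we have $|\widehat\beta_j|=(|b_{0j}|-\lambda_n)_+\le b_{0j}^2/\lambda_n$. Therefore
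$$\lambda_n|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_1\le\lambda_n\sqrt s|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2+|\mathbf b_0-\boldsymbol\beta_0|_2^2\le K(s\lambda_n^2+\rho_d^2).\qquad\square$$

**Proof of Theorem 2** Condition on a first sample for which Theorem 1 holds, and write $\mathbf J=\mathbf J(\widehat{\boldsymbol\beta})$. After enlarging $d_0$, we have $|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2\le\kappa/(2K_1)$ for large $n$. By (E3) and (A.5), $\mathbf v^\top\mathbf J\mathbf v\ge\kappa/2$ for unit $\mathbf v$. Hence
$$\|\mathbf I-\eta\mathbf J^\top\|_{\rm op}^2\le1-\eta\kappa+\eta^2K_1^2=\vartheta^2 .$$

Given the earlier batches, each coordinate of $\dot{\mathbf g}(\widehat{\boldsymbol\beta})^\top\mathbf u_h$ has standard deviation at most $K_1|\mathbf u_h|_2$. By both parts of Lemma 3, with probability at least $1-1/n$ we have, for all $h$,
$$|\mathbf u_{h+1}|_2\le\vartheta|\mathbf u_h|_2,\qquad|(\mathbf I-\eta\mathbf J^\top)\mathbf u_h-\mathbf u_{h+1}|_\infty\le2t_h|\mathbf u_h|_2 .$$
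Thus $|\mathbf u_h|_2\le\vartheta^{h-1}$ and $|\widehat{\mathbf a}|_2\le\eta/(1-\vartheta)$. Telescoping gives
$$\mathbf e_k-\mathbf J^\top\widehat{\mathbf a}=\mathbf u_{H+1}+\sum_{h=1}^H\{(\mathbf I-\eta\mathbf J^\top)\mathbf u_h-\mathbf u_{h+1}\}.$$
The maximum norm of the right side is at most $\vartheta^H+2K_0\lambda_n\sum_hh\vartheta^{h-1}\le K\lambda_n$. □

**Proof of Theorem 3** The assumption on $\rho_d$ forces $d\to\infty$. Condition on the first two samples, on the event of Theorem 2. Taylor's formula and (A.5) give
$$|\mathbf G(\widehat{\boldsymbol\beta})-\mathbf G(\boldsymbol\beta_0)-\mathbf J(\widehat{\boldsymbol\beta})(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)|_2\le K_1|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2^2 .$$
It follows that
$$\widetilde\beta_k-\beta_{0k}=-\{\bar g-\widehat{\mathbf a}^\top\mathbf G(\widehat{\boldsymbol\beta})\}+\mathrm{Rem}, \tag{A.6}$$
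where, by (E2) and Theorems 1 and 2,
$$|\mathrm{Rem}|\le K\lambda_n|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_1+K\rho_d+K|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2^2\le K(s\lambda_n^2+\rho_d). \tag{A.7}$$
These two displays need only the assumptions of Theorem 2. Under the present assumptions, $\mathrm{Rem}=o(n^{-1/2})$.

The term in braces in (A.6) is a centred average of $n'$ independent copies of $\widehat{\mathbf a}^\top\mathbf g(\widehat{\boldsymbol\beta})$. This variable has a bounded third absolute moment. Let $\sigma^2$ be its variance. Theorem 2 and (A.5) imply $|\widehat{\mathbf a}|_2\ge1/(2K_1)$. By (E1), (E2) and (E4),
$$\sigma\ge|\widehat{\mathbf a}|_2\big(\sqrt\kappa-2K_1|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2-K_1\rho_d\big)\ge c .$$
The Berry–Esseen theorem now gives a uniform normal approximation. The squared summands are uniformly integrable, so $\widehat\sigma/\sigma\to1$ in probability, also uniformly. □

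**Proof of Theorem 4** It suffices to verify (E1)–(E4) with $\mathbf G(\boldsymbol\beta_0)=\mathbf 0$.

In (a) and (b), put $\chi(\mathbf b)=E\exp\{\mathbf b^\top(\mathbf D_1-\mathbf D)/2\}$. The vector $\mathbf D_1-\mathbf D$ is a difference of two independent copies of an error. Hence $\chi(\mathbf b)=\chi(-\mathbf b)\ge1$. Given the true covariates and the outcomes, $\boldsymbol\Gamma(\mathbf b)$ has mean $\chi(\mathbf b)\mathbf De^{\mathbf b^\top\mathbf D/2}$. In (b) this follows from independence. In (a) it follows from the normal identity
$$E\big[(\mathbf D_1-\mathbf D)e^{\mathbf b^\top(\mathbf D_1-\mathbf D)/2}\big]=\chi(\mathbf b)\mathbf V\mathbf b .$$
Thus $\mathbf G=\chi\mathbf G_\infty$ and $\mathbf J(\boldsymbol\beta_0)=\chi(\boldsymbol\beta_0)\mathbf J_\infty(\boldsymbol\beta_0)$, so (A.4) gives (E2) and (E3). Property (E4) follows from Jensen's inequality as before. The variables in (E1) are bounded by polynomials in finitely many sub-Gaussian variables times exponentials of such variables. Their third moments are therefore bounded.

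In (c), $\delta_{12}-\delta_{21}-\min(X_1,X_2)\boldsymbol\beta_0^\top\mathbf D$ is the difference of the two counting process martingales, stopped at $\min(X_1,X_2)$. Given the covariates, it has mean zero and variance at least $2L^{-1}E\{\min(X_1,X_2)\mid\mathbf Z_1,\mathbf Z_2\}$. The last expectation is at least $(e^{-L}/L)^2$. This gives (E4). It also gives
$$\mathbf G(\mathbf b)=E\{\min(X_1,X_2)\mathbf D\mathbf D^\top\}(\mathbf b-\boldsymbol\beta_0),$$
and hence (E2) and (E3). Property (E1) follows from C2, C3 and the conditional independence of $\mathbf D_1$ and $\mathbf D_2$. □

The lower bounds rest on a reduction to a moment problem.

**Lemma 4** *Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$, and let $h_0,h_1$ be functions with values in $(0,\gamma]$. Suppose that, for every polynomial $f$ of degree at most $d$,*
$$\int f\,d\nu_0=\int f\,d\nu_1,\qquad\int fh_0\,d\nu_0=\int fh_1\,d\nu_1. \tag{A.8}$$
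*In model $i$, let $Z\sim\nu_i$ and let $T$ have the time-constant hazard $h_i(Z)$. There are censoring mechanisms with $\Pr(C=1\mid Z)\ge e^{-\gamma}$, and a common measurement mechanism, under which the two observable distributions coincide. The errors are conditionally unbiased and bounded by $3$, and have conditional variance one when $q=2$.*

*Proof* For $q=1$, let each measurement equal $\pm1$ with probabilities $(1\pm z)/2$. For $q=2$, let it equal $\pm2$ with probabilities $(1\pm z)^2/8$, and zero with probability $(3-z^2)/4$. In both cases the mean is $z$, and in the second the variance is one. The probability of any given sequence of at most $r$ measurements is a polynomial $f(z)$ of degree at most $d$.

In model $i$, let $C$ have hazard $\gamma-h_i(Z)$ before time one, and censor all remaining subjects at time one. Given $Z=z$, observed failures have subdensity $h_i(z)e^{-\gamma t}$ on $t<1$. Censored observations have subdensity $\{\gamma-h_i(z)\}e^{-\gamma t}$ there, and mass $e^{-\gamma}$ at one. Multiply each of these by $f(z)$ and integrate against $\nu_i$. By (A.8), the results do not depend on $i$. □

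**Proof of Theorem 5** First let $p=1$ and let $d$ be large. By Lemma 1(c), $e^{-Bz/2}\ell_d(z)\to z$ in $C^1$. Hence $\ell_d$ has a zero $z_0\in(-1,1)$, and
$$\tfrac12\le\frac{e^{-Bz/2}\ell_d(z)}{z-z_0}\le2\qquad(|z|\le1),$$
with the quotient defined by continuity at $z_0$. For large $d$ we also have $|P(-Bz)|\le2e^{-Bz/2}$ and $\varepsilon:=\rho_d/16\le\min(B,1/2)$.

Define
$$\varsigma(z)=(-1)^mP(-Bz)\mathsf T_{2d}(z),\qquad w_1(z)=\frac{\rho_d\,\ell_d(z)e^{-Bz}}{1-e^{-\varepsilon(z-z_0)}},\qquad w_0=w_1-\varsigma .$$
Since $(1-e^{-y})/y\in[1/2,2]$ for $|y|\le1$, we obtain
$$4\le e^{Bz/2}w_1(z)\le64,\qquad 2\le e^{Bz/2}w_0(z)\le66. \tag{A.9}$$

Let $f$ have degree at most $d$. Then $f(z)P(\pm Bz)$ has degree less than $2d$ and is orthogonal to $\mathsf T_{2d}$. Using $e^xP(-x)=P(x)+R(x)$ and the definition of $\ell_d$, we get
$$\int f\varsigma\,d\mu=0,\qquad\int fe^{Bz}\varsigma\,d\mu=\rho_d\int f\ell_d\,d\mu. \tag{A.10}$$

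Take $h_0(z)=e^{Bz}$ and $h_1(z)=e^{\varepsilon z_0}e^{(B-\varepsilon)z}$. By the definition of $w_1$,
$$h_0w_0-h_1w_1=e^{Bz}\{1-e^{-\varepsilon(z-z_0)}\}w_1-e^{Bz}\varsigma=\rho_d\ell_d-e^{Bz}\varsigma .$$
By (A.10), this function and $w_0-w_1$ are both orthogonal to every such $f$. In particular, $w_0\mu$ and $w_1\mu$ have the same total mass. Dividing by that mass gives probability measures satisfying (A.8).

Apply Lemma 4 with $\gamma=e^{B+1}$. We obtain two Cox models with the same observable distribution. Their coefficients are $B$ and $B-\rho_d/16$, and their baseline hazards are $1$ and $e^{\varepsilon z_0}$. By (A.9), the covariate variances are bounded below by a constant depending on $B$. So C1–C4 hold for $L\ge L_0(B)$.

This argument covers all $d\ge d_1$, for some $d_1=d_1(B)$. For $d<d_1$, the measures built for $d_1$ still satisfy (A.8), and $\rho_{d_1}\ge c\rho_d$.

For general $p$, place the construction in coordinate $k$. Let the other covariates be independent random signs with zero coefficients and independent standard normal errors. □

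**Proof of Theorem 6** Consider the upper bounds. If $d<d_0$, then $\rho_d\ge c$ and the zero estimator suffices. Otherwise use $\widehat{\boldsymbol\beta}$, and use $\widetilde\beta_k$ truncated to $[-L,L]$. The exceptional events in Theorems 1 and 2 contribute $O(1/n)$ to the risk. The bounds then follow from Theorem 1, (A.6) and (A.7), because $s\lambda_n^2\le n^{-1/2}$.

Theorem 5 gives the lower bound $c\rho_d$ for both losses. For the other terms, take independent random signs as covariates, $\lambda_0=1$, $C=1$, and independent $N(\mathbf 0,\mathbf I_p)$ errors. Every $s$-sparse $\boldsymbol\beta$ with $|\boldsymbol\beta|_1\le B$ then defines a member of $\mathcal P$.

Revealing $\mathbf Z$ can only increase the Kullback–Leibler divergence. For constant hazards $e^x$ and $e^y$ with $|x|,|y|\le B$, observed up to time one, the divergence is at most $e^x(x-y)-e^x+e^y\le K(x-y)^2$. The divergence between two samples is therefore at most $Kn|\boldsymbol\beta-\boldsymbol\beta'|_2^2$. Le Cam's two-point bound, applied to $\mathbf 0$ and $cn^{-1/2}\mathbf e_k$, gives the term $n^{-1/2}$.

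If $p\ge n$, then $s\le\sqrt p$. The Varshamov–Gilbert bound supplies at least $\exp(cs\log p)$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$. Multiply them by $c'(\log p/n)^{1/2}$, for a small constant $c'\le B$. Their $\ell_1$-norms are at most $c'$, and their pairwise divergences are at most $2Kc'^2s\log p$. Fano's inequality gives the term $(s\log p/n)^{1/2}$. □

**Proof of Corollary 1** From (2.3),
$$\frac{\rho_{d+1}}{\rho_d}=\frac{B^2}{16(4d^2-1)}.$$
Hence $\log(1/\rho_d)\sim2d\log d$, which gives the expression for $r_n$. The ratio tends to zero, and $\rho_{qr_n}\le n^{-1/2}<\rho_{q(r_n-1)}$. So $\sqrt n\rho_{qr}\to0$ uniformly over $r\ge r_n+1$, and $\sqrt n\rho_{qr}\to\infty$ uniformly over $r\le r_n-2$. Apply Theorems 3 and 6. □

**Proof of Theorem 7** In (a), the function has degree at most $d$ in the covariate of each subject, so (2.1) supplies an unbiased estimator. At the true coefficient, with $x_i=\beta Z_i$, its mean given the covariates is
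$$\omega D\{\psi(x_2)P_0(x_1)Q_0(x_2)-\psi(x_1)Q_0(x_1)P_0(x_2)\}=0 .$$

For (b), let $\mathbf f_b(z)$ be the vector with entries $z^j$ and $z^j\psi(bz)$, $0\le j\le d$. By analyticity, a nontrivial linear relation among these entries forces $\psi$ to be rational of degree at most $d$. There are two cases.

- If $\psi$ is not rational of degree at most $d$, there is no relation. Put $c_b=1$.
- If $\psi=P_0/Q_0$ in lowest terms has degree exactly $d$, the only relation up to scale is $Q_0(bz)\psi(bz)=P_0(bz)$. Put $c_b=\int Q_0(bz)\psi(Bz)\,d\mu\big/\int P_0(bz)\,d\mu$. Since $P_0$ has no zero on $[-B,B]$, we have $c_b\to1$ as $b\to B$.

Let $\mathbf y_b$ have entries $\int z^j\,d\mu$ and $c_b^{-1}\int z^j\psi(Bz)\,d\mu$. In both cases $\mathbf y_b$ satisfies every linear relation that $\mathbf f_b$ satisfies. It therefore lies in the range of $\boldsymbol\Sigma_b=\int\mathbf f_b\mathbf f_b^\top d\mu$, as does $\int\mathbf f_b\,d\mu$.

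Near $b=B$, the matrix $\boldsymbol\Sigma_b$ is continuous and has constant rank, so its pseudoinverse $\boldsymbol\Sigma_b^+$ is bounded. Consequently
$$w_b=1+\mathbf f_b^\top\boldsymbol\Sigma_b^+\Big(\mathbf y_b-\int\mathbf f_b\,d\mu\Big)$$
tends uniformly to one as $b\to B$, and $\int\mathbf f_bw_b\,d\mu=\mathbf y_b$. Thus (A.8) holds with $\nu_0=\mu$, $h_0(z)=\psi(Bz)$, $\nu_1=w_b\mu$ and $h_1(z)=c_b\psi(bz)$. Lemma 4 completes the proof. □
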